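\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\textbf{Wiener--Hopf factorization for Hermitian L\'evy process
ensembles of free infinitely divisible distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix models of Benaych-Georges and Cabanal-Duvillard for the
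Bercovici--Pata bijection generate Hermitian L\'evy processes with jumps of
rank one. We show that all these processes have an exact fluctuation theory in
the cone of nonnegative definite $d\times d$ matrices. From a complex Wishart
starting point with $d$ degrees of freedom, the probability of never leaving
the cone is a product of $d$ Wiener--Hopf factors of one diagonal entry. From a
fixed starting point with simple spectrum it is an explicit ratio of
determinants. Both identities extend to exponential killing when each killing
removes one dimension. We deduce a distribution-free Sparre Andersen identity
and, in the oscillating case, an explicit harmonic function. For every
nondegenerate symmetric law, with no moment or regularity assumption, the
probability of staying in the cone until time $t$ from an interior point is of
order $t^{-d/2}$. As $d\to\infty$, the exponential rates of the killed Wishart
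probabilities are given by the Wiener--Hopf factors of the free cumulant
transform.
\end{abstract}

\section{Introduction}

Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD} attached to every
infinitely divisible distribution $\mu$ on $\R$ a sequence of infinitely
divisible Hermitian random matrices. Their spectral distributions converge to
the image $\Lambda(\mu)$ of $\mu$ under the Bercovici--Pata bijection
\cite{BP}. Dom\'{\i}nguez-Molina, P\'erez-Abreu and Rocha-Arteaga \cite{DPR}
proposed the study of the associated matrix L\'evy processes, called BGCD
processes, and asked what follows from the fact that their jumps have rank one.
They represented the increasing ones as quadratic variations of vector L\'evy
processes, and those of bounded variation as differences of two independent
quadratic variations. Later work described the eigenvalues as semimartingales
\cite{PR} and established convergence to free L\'evy processes \cite{Ga,PPR}.

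The difference representation is called a Wiener--Hopf type decomposition in
\cite{DPR}. It sorts the jumps by sign. On the real line, the Wiener--Hopf
factorization, which goes back to the identities of Sparre Andersen \cite{SA}
and Spitzer \cite{Sp}, does something deeper: it gives the probability that an
arbitrary L\'evy process stays positive. The matrix question is to find the
probability that a Hermitian L\'evy process stays nonnegative definite.

This is an exit problem from a curved cone in dimension $d^{2}$. The general
factorization identities for cones \cite{GS,MP} do not provide explicit
factors, and the known asymptotic results for walks without drift rest on a
scaling limit. Denisov and Wachtel \cite{DW} treat walks with at least two
moments. Ba\~nuelos and Bogdan \cite{BB} treat rotation invariant stable
processes, for which the decay exponent is less than one and in general is not
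explicit. Cygan, Denisov, Palmowski and Wachtel \cite{CDPW} treat a class of
walks attracted to those processes, in circular cones. These results do not
cover heavy-tailed steps of rank one, nor walks without a scaling limit.
Distribution-free formulas in higher dimension are known for a different event,
namely that the convex hull of the walk avoids the origin \cite{KVZ}.

We prove that the one-dimensional theory has an exact counterpart for every
$d\times d$ BGCD process $M$. Let $\xi=M_{11}$, and let
$\phi_{q}(\theta)=\E\exp(\theta\inf_{t\le T}\xi(t))$ be its Wiener--Hopf
factor, where $T$ is an independent exponential time of rate $q\ge0$. Let
$W_{\Theta}$ be an independent matrix with density proportional to
$e^{-\tr\Theta x}$ on the cone. Then
\begin{equation}
\PP\big(W_{\Theta}+M(t)\ge0\text{ for all }t\ge0\big)=\det\phi_{0}(\Theta).
\label{intro1}
\end{equation}
For $q>0$ the right side becomes $\det\phi_{q}(\Theta)$, provided that killing
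is understood as follows: at each point of a Poisson process of rate $q$, the
matrix is compressed to a uniformly chosen hyperplane of the current space.
This is Theorem \ref{main}, which also gives a determinantal formula for fixed
starting points with simple spectrum. There is no assumption on $\mu$.

The main consequence concerns a fixed time and involves no compression. If
$\PP(\xi(t)\ge0)\ge\delta>0$ and $x>0$ has eigenvalues
$\lambda_{1},\dots,\lambda_{d}$, then
\begin{equation}
\PP\big(x+M(s)\ge0\text{ for }s\le t\big)\asymp
\prod_{i=1}^{d}\PP\big(\lambda_{i}+\xi(s)\ge0\text{ for }s\le t\big),
\label{intro2}
\end{equation}
with constants depending only on $d$ and $\delta$. Thus the eigenvalues,
although they interact and jump together, survive like $d$ independent copies
of a diagonal entry. In particular the decay is of order $t^{-d/2}$ for every
symmetric $\mu\neq\delta_{0}$. For $d=1$, uniform estimates of survival
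probabilities are due to Kwa\'snicki, Ma\l ecki and Ryznar \cite{KMR}. For
Gaussian $\mu$ the problem is related to $d+1$ non-colliding Brownian motions,
where determinantal formulas are well known; see \cite{BBO}.

Section 2 collects the known facts that we use, and Section 3 defines the
processes and the killing. Section 4 proves the determinantal formula for
compound Poisson processes. Its main step is Lemma \ref{column}: on average, a
jump of rank one changes only one column of a determinant of iterated
integrals. Section 5 treats the general case and derives matrix versions of the
Sparre Andersen, Pollaczek--Khinchine and ballot theorems. Section 6 proves
(\ref{intro2}) and constructs the harmonic function. Section 7 passes to the
free limit.

\section{Preliminaries on invariant random matrices and real L\'evy processes}

Let $\HH_{d}$ be the space of $d\times d$ Hermitian matrices, with the operator
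norm and the usual order. Thus $x\ge0$ and $x>0$ mean that $x$ is nonnegative
definite and positive definite, respectively. The upper left $k\times k$ corner
of $x$ is $x^{(k)}$. Scalar functions act on matrices by functional calculus.
\emph{Invariant} means invariant under unitary conjugation, and we identify an
invariant function on $\HH_{d}$ with a symmetric function of the eigenvalues.
For $\lambda\in\C^{d}$ put $\Delta(\lambda)=\det[\lambda_{i}^{j-1}]$. The
notation $\det[a_{i},b_{i},\dots]$ displays the $i$-th row of a determinant. We
write $f\asymp g$ if $f/g$ lies between two positive constants.

Throughout, $U$ is a Haar unitary matrix and $u$ is a uniform unit vector in
$\C^{d}$. The vector $D=(|u_{1}|^{2},\dots,|u_{d}|^{2})$ is uniform on the
simplex, and
\begin{equation}
\E D_{1}^{n}=\frac{n!\,(d-1)!}{(n+d-1)!}. \label{moments}
\end{equation}
Random objects that are introduced separately are independent.

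\paragraph{Three integration formulas}
The Harish-Chandra formula \cite{HC} states that, for $\theta\in\C^{d}$ and
$\lambda\in\R^{d}$,
\begin{equation}
\Delta(\theta)\Delta(\lambda)\,
\E e^{\tr(\diag(\theta)U\diag(\lambda)U^{\ast})}
=c_{d}\det[e^{\theta_{i}\lambda_{j}}],\qquad c_{d}=\prod_{j<d}j!. \label{HCIZ}
\end{equation}
If $\lambda_{1}<\dots<\lambda_{d}$, the ordered eigenvalues of
$(U\diag(\lambda)U^{\ast})^{(d-1)}$ have the density
\begin{equation}
(d-1)!\,\frac{\Delta(y)}{\Delta(\lambda)}\quad\text{on}\quad
\lambda_{1}\le y_{1}\le\lambda_{2}\le\dots\le y_{d-1}\le\lambda_{d};
\label{corner}
\end{equation}
see \cite{Ba}. For an entire function $F$ and $z\in\C^{d}$, the
Hermite--Genocchi formula for divided differences \cite{dB} reads
\begin{equation}
\det[F(z_{i}),z_{i}^{d-2},\dots,1]
=\det[z_{i}^{d-1},z_{i}^{d-2},\dots,1]\,
\frac{\E F^{(d-1)}(\langle z,D\rangle)}{(d-1)!}. \label{HG}
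\end{equation}

The next statement is a form of the known derivative principle; see \cite{KZ}
and its references. We include a proof because our matrices have no density.

\begin{proposition}
\label{diag}Let $Y$ be a bounded random matrix in $\HH_{d}$ with invariant law,
and let $y\in\R^{d}$ be its diagonal. For every bounded invariant Borel
function $f$ and every $\lambda\in\R^{d}$,
\[
\Delta(\lambda)\,\E f(\diag(\lambda)+Y)
=\E\big[\Delta(\lambda+y)f(\lambda+y)\big].
\]
\end{proposition}

\begin{proof}
For $\theta\in\R^{d}$ let
$f_{\theta}(x)=\Delta(\ii\theta)\E e^{\ii\tr(\diag(\theta)UxU^{\ast})}$. By
invariance, $\E f_{\theta}(x+Y)=f_{\theta}(x)\E e^{\ii\langle\theta,y\rangle}$.
By (\ref{HCIZ}),
$\Delta(\lambda)f_{\theta}(\lambda)=c_{d}\det[e^{\ii\theta_{i}\lambda_{j}}]$.
Since $y$ is exchangeable, the claim follows for $f_{\theta}$.

Let $f$ be symmetric, smooth and compactly supported on $\R^{d}$. Fourier
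inversion and antisymmetry give
$\Delta(\lambda)f(\lambda)=c_{d}\int g(\theta)
\det[e^{\ii\theta_{i}\lambda_{j}}]\dd\theta$ with $g$ a Schwartz function.
Hence $f=\int g(\theta)f_{\theta}\,\dd\theta$ where $\Delta\neq0$, and
everywhere by continuity. Fubini's theorem proves the claim for such $f$. Both
sides are integrals of $f$ against finite signed measures, so it holds in
general.
\end{proof}

\paragraph{Wishart matrices}
For $\Theta>0$ let $W_{\Theta}$ have density proportional to
$e^{-\tr\Theta x}$ on $\{x>0\}$. This is the complex Wishart law with $d$
degrees of freedom. It is the law of $\Theta^{-1/2}W_{I}\Theta^{-1/2}$.
Translating the cone gives
\begin{equation}
\PP(W_{\Theta}\ge x)=e^{-\tr\Theta x},\qquad x\ge0. \label{memory}
\end{equation}
If $\Theta$ has distinct eigenvalues $\theta_{i}$ and $f$ is bounded and
invariant, Weyl's integration formula and (\ref{HCIZ}) give
\begin{equation}
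\E f(W_{\Theta})=
\frac{\int_{\R_{+}^{d}}f(\lambda)\Delta(\lambda)
\det[e^{-\theta_{i}\lambda_{j}}]\,\dd\lambda}
{\int_{\R_{+}^{d}}\Delta(\lambda)\det[e^{-\theta_{i}\lambda_{j}}]\,\dd\lambda}.
\label{weyl}
\end{equation}

\paragraph{Fluctuations of real L\'evy processes}
The following facts are in \cite[Ch.~VI]{Be} and \cite[Ch.~6]{Ky}. For compound
Poisson processes they reduce to the facts on random walks in
\cite[Chs.~XII, XVIII]{Fe}.

Let $\xi$ be a real L\'evy process with
$\E e^{\ii z\xi(t)}=e^{t\psi_{\xi}(z)}$. Let $T$ be exponential of rate
$q\ge0$, with $T=\infty$ if $q=0$. Put
\[
J_{q}=-\inf_{t\le T}\xi(t)\in[0,\infty],\qquad
\phi_{q}(\theta)=\E e^{-\theta J_{q}},
\]
and let $\widehat{\phi}_{q}$ be the same function for $-\xi$. For $q>0$ both
functions are holomorphic in the right half-plane, continuous and without zeros
on its closure, and
\begin{equation}
\phi_{q}(\ii z)\,\widehat{\phi}_{q}(-\ii z)=\frac{q}{q-\psi_{\xi}(z)},
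\qquad z\in\R. \label{WH}
\end{equation}
For $q\ge0$ and $\theta>0$, Spitzer's formula is
\begin{equation}
-\log\phi_{q}(\theta)=\int_{0}^{\infty}e^{-qs}\,
\E\big[1-e^{\theta\xi(s)};\,\xi(s)<0\big]\frac{\dd s}{s}. \label{spitzer}
\end{equation}
For $q>0$ we also have $\phi_{q}(\theta)=\kappa(q,0)/\kappa(q,\theta)$, where
$\kappa$ is the Laplace exponent of the descending ladder process. It is
nonnegative, nondecreasing and concave in each variable, so
\begin{equation}
\phi_{q}(\theta/K)\le K\phi_{q}(\theta),\qquad K\ge1. \label{doubling}
\end{equation}
Suppose that $\xi$ oscillates, that is, it is unbounded above and below. Then,
as $q\downarrow0$, we have $q/\kappa(q,0)\to0$, and the measures
$\PP(J_{q}\in\dd y)/\kappa(q,0)$ increase to the renewal measure $R(\dd y)$ of
the descending ladder height process. This measure is locally finite.

\paragraph{Approximation of L\'evy processes}
As in \cite{DPR}, we pass from compound Poisson processes to general ones by
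means of \cite[Theorem 15.17]{Ka}.

\begin{proposition}
\label{coupling}Let $L_{n}$ and $L$ be L\'evy processes in a finite-dimensional
space, with $L_{n}(1)\to L(1)$ in law. They can be realized on one probability
space so that $\sup_{s\le t}\|L_{n}(s)-L(s)\|\to0$ in probability for every
$t$.
\end{proposition}

\section{BGCD processes and their corners}

Put $\chi_{L}(r)=\max(-L,\min(r,L))$. Let $\mu$ be infinitely divisible on
$\R$, with Fourier transform $e^{\psi}$, where
\begin{equation}
\psi(z)=\ii\gamma z-\frac{a^{2}z^{2}}{2}
+\int_{\R}\big(e^{\ii zr}-1-\ii z\chi_{1}(r)\big)\nu(\dd r). \label{LK}
\end{equation}
The \emph{BGCD process} of $\mu$ in dimension $d$ is the L\'evy process $M$ in
$\HH_{d}$ with
\begin{equation}
\E e^{\ii\tr ZM(t)}=\exp\big(td\,\E\psi(u^{\ast}Zu)\big),\qquad Z\in\HH_{d};
\label{BGCD}
\end{equation}
see \cite{BG,CD,DPR}. Its law is invariant. Its jumps are the matrices
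$ruu^{\ast}$, where the sizes $r$ arrive with intensity $d\cdot\nu$ and the
directions $u$ are independent and uniform. For $d=1$ it is an arbitrary real
L\'evy process.

From now on $\xi=M_{11}$, and $J_{q}$, $\phi_{q}$, $\kappa$, $R$ refer to this
process. By (\ref{BGCD}),
\begin{equation}
\psi_{\xi}(z)=d\,\E\psi(zD_{1}). \label{entry}
\end{equation}
If $\mu$ has mean $m$ and variance $v$, then $\xi(1)$ has mean $m$ and variance
$2v/(d+1)\le v$. For $d\ge2$ the corner $M^{(d-1)}$ is the BGCD process in
dimension $d-1$ for the exponent $\frac{d}{d-1}\E\psi((1-D_{d})z)$. It has the
same upper left entry $\xi$.

Let $q>0$, and let $T_{1}<T_{2}<\cdots$ be the points of a Poisson process of
rate $q$. For $x\in\HH_{d}$ put $X(t)=UxU^{\ast}+M(t)$ and
\begin{equation}
\mathcal{E}_{q}(x)=\bigcap_{j=1}^{d}
\big\{X(t)^{(d-j+1)}\ge0\text{ for all }t\le T_{j}\big\},\qquad
P_{q}(x)=\PP(\mathcal{E}_{q}(x)). \label{event}
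\end{equation}
So the last row and column are deleted at each $T_{j}$, and what remains must
stay nonnegative definite. The rotation $U$ makes this the same as compressing
$x+M(t)$ to a uniformly chosen decreasing chain of subspaces. For $d=1$ it is
ordinary exponential killing. We also put
\[
P_{0}(x)=\PP\big(x+M(t)\ge0\text{ for all }t\ge0\big).
\]

\begin{remark}
\label{mono}The function $P_{q}$ is invariant and nondecreasing, and it
vanishes unless $x\ge0$. Since the cone is closed, $P_{q}(x_{n})\to P_{q}(x)$
whenever $x_{n}$ decreases to $x$. Writing $T_{j}=T_{j}^{\prime}/q$ with a
Poisson process $T^{\prime}$ of rate one shows that
$P_{q}(x)\downarrow P_{0}(x)$ and $J_{q}\uparrow J_{0}$ as $q\downarrow0$.
\end{remark}

For fixed $q$ define
\begin{equation}
G_{j}(\lambda)=\E\big[(\lambda-J_{q})^{j};\,J_{q}\le\lambda\big],
\qquad\lambda\in\R,\quad j\ge0. \label{G}
\end{equation}
Thus $G_{0}$ is the distribution function of $J_{q}$, and
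$G_{j}(\lambda)=j\int_{-\infty}^{\lambda}G_{j-1}(y)\dd y$ for $j\ge1$. These
functions are right continuous, vanish on $(-\infty,0)$, and satisfy
$0\le G_{j}(\lambda)\le|\lambda|^{j}$.

\section{Compound Poisson case}

The rank one condition enters through the following identity.

\begin{lemma}
\label{column}For $d\ge2$, $r\in\R$ and $\lambda\in\R^{d}$,
\[
\E\det\big[G_{j-1}(\lambda_{i}+rD_{i})\big]_{i,j=1}^{d}
=\det\big[\E G_{0}(\lambda_{i}+rD_{1}),\,G_{1}(\lambda_{i}),\dots,
G_{d-1}(\lambda_{i})\big].
\]
\end{lemma}

\begin{proof}
We first show that, for smooth functions $g_{1},\dots,g_{d}$ on $\R$,
\begin{equation}
\E\det\big[g_{i}^{(d-j)}(\lambda_{i}+rD_{i})\big]_{i,j=1}^{d}
=\det\big[\E g_{i}^{(d-1)}(\lambda_{i}+rD_{1}),\,g_{i}^{(d-2)}(\lambda_{i}),
\dots,g_{i}(\lambda_{i})\big], \label{smooth}
\end{equation}
where the superscripts denote derivatives. By (\ref{moments}), the function
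\[
F(z)=z^{d-1}\E e^{rzD_{1}}=(d-1)!\sum_{n\ge0}\frac{r^{n}z^{n+d-1}}{(n+d-1)!}
\]
satisfies $F^{(d-1)}(z)=(d-1)!\,e^{rz}$. Therefore (\ref{HG}) gives
\[
\det[z_{i}^{d-1},z_{i}^{d-2},\dots,1]\,\E e^{r\langle z,D\rangle}
=\det[z_{i}^{d-1}\E e^{rz_{i}D_{1}},z_{i}^{d-2},\dots,1].
\]
After multiplication by $e^{\langle z,\lambda\rangle}$ this is (\ref{smooth})
for $g_{i}(y)=e^{z_{i}y}$. Both sides of (\ref{smooth}) are linear in each
$g_{i}$, so Fourier inversion extends it to compactly supported smooth
functions. Both sides involve the $g_{i}$ only on a bounded interval, so it
holds for all smooth functions.

Now take every $g_{i}$ equal to
$g(y)=\int G_{d-1}(y+\varepsilon s)k(s)\dd s$, where $k$ is a smooth
probability density supported in $[0,1]$. Then
\[
g^{(d-j)}(y)=\frac{(d-1)!}{(j-1)!}\int G_{j-1}(y+\varepsilon s)k(s)\,\dd s .
\]
By right continuity the integral tends to $G_{j-1}(y)$ at every $y$ as
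$\varepsilon\downarrow0$, and it is locally bounded uniformly in
$\varepsilon\le1$. Dominated convergence finishes the proof.
\end{proof}

\begin{proposition}
\label{CP}Let $M$ be a compound Poisson process with jumps $ruu^{\ast}$, where
$r$ is bounded and independent of the uniform vector $u$. For $q>0$ and
$\lambda\in[0,\infty)^{d}$,
\[
\Delta(\lambda)P_{q}(\lambda)=\det[G_{j-1}(\lambda_{i})]_{i,j=1}^{d}.
\]
\end{proposition}

\begin{proof}
We use induction on $d$. For $d=1$ this is the definition of $G_{0}$. Let
$d\ge2$, let $b$ be the jump rate, and put $\sigma=b/(b+q)<1$. We show that
both functions
\[
w_{1}(\lambda)=\Delta(\lambda)P_{q}(\lambda),\qquad
w_{2}(\lambda)=\det[G_{j-1}(\lambda_{i})],\qquad\lambda\in\R^{d},
\]
satisfy
\begin{equation}
w(\lambda)=\sigma\,\E w(\lambda+rD)
+(1-\sigma)\det[1,G_{1}(\lambda_{i}),\dots,G_{d-1}(\lambda_{i})]
\label{renewal}
\end{equation}
whenever the $\lambda_{i}$ are distinct and nonnegative. By antisymmetry we may
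assume $\lambda_{1}<\dots<\lambda_{d}$.

Let $P_{q}^{\prime}$ be the function (\ref{event}) for the corner $M^{(d-1)}$.
This corner is again a process of the kind in the statement, with $r$ replaced
by $r(1-D_{d})$, and it has the same functions $G_{j}$. Put
$x=\diag(\lambda)$. The first jump of $M$ precedes $T_{1}$ with probability
$\sigma$. The matrices $UxU^{\ast}+ruu^{\ast}$ and $(UxU^{\ast})^{(d-1)}$ have
invariant laws, so the Markov property gives
\[
P_{q}(x)=\sigma\,\E P_{q}(x+ruu^{\ast})
+(1-\sigma)\,\E P_{q}^{\prime}\big((UxU^{\ast})^{(d-1)}\big).
\]
Multiply by $\Delta(\lambda)$. The diagonal of $ruu^{\ast}$ is $rD$, so
Proposition \ref{diag} turns the first term into $\sigma\E w_{1}(\lambda+rD)$.
For the second term, (\ref{corner}) and the induction hypothesis give
\begin{align*}
\Delta(\lambda)\,\E P_{q}^{\prime}\big((UxU^{\ast})^{(d-1)}\big)
&=(d-1)!\,\det\Big[\int_{\lambda_{i}}^{\lambda_{i+1}}G_{j-1}(y)\,\dd y
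\Big]_{i,j=1}^{d-1}\\
&=\det\big[G_{j}(\lambda_{i+1})-G_{j}(\lambda_{i})\big]_{i,j=1}^{d-1}\\
&=\det[1,G_{1}(\lambda_{i}),\dots,G_{d-1}(\lambda_{i})].
\end{align*}
Hence $w_{1}$ satisfies (\ref{renewal}).

The process $\xi$ has jumps $rD_{1}$ at rate $b$. The same first step argument
gives
\[
G_{0}(y)=\sigma\,\E G_{0}(y+rD_{1})+1-\sigma,\qquad y\ge0.
\]
Insert this in the first column of $w_{2}$ and apply Lemma \ref{column},
conditionally on $r$. This shows that $w_{2}$ satisfies (\ref{renewal}).

Both $w_{1}$ and $w_{2}$ vanish if two coordinates coincide or if one is
negative. So $v=|w_{1}-w_{2}|$ satisfies
$v(\lambda)\le\sigma\E v(\lambda+rD)$ on all of $\R^{d}$. It has polynomial
growth and $r$ is bounded. Iteration gives
$v(\lambda)\le C\sigma^{n}(1+|\lambda|+n)^{d(d-1)/2}$ for every $n$, whence
$v=0$.
\end{proof}

\section{Wiener--Hopf factorization}

We can now prove the main result.

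\begin{theorem}
\label{main}Let $M$ be the BGCD process in dimension $d\ge1$ of an arbitrary
infinitely divisible distribution $\mu$, and let $q\ge0$.

a) If $x\ge0$ has distinct eigenvalues $\lambda_{1},\dots,\lambda_{d}$, then
\begin{equation}
P_{q}(x)=\frac{\det\Big[\E\big[(\lambda_{i}-J_{q})^{j-1};\,
J_{q}\le\lambda_{i}\big]\Big]_{i,j=1}^{d}}
{\det\big[\lambda_{i}^{j-1}\big]_{i,j=1}^{d}}. \label{det}
\end{equation}

b) For every $\Theta>0$,
\begin{equation}
\E P_{q}(W_{\Theta})=\det\phi_{q}(\Theta). \label{product}
\end{equation}
Moreover $P_{q}(0)=\PP(J_{q}=0)^{d}$.

c) Let $q>0$, and let $\Phi_{q}(\Theta)$ and $\widehat{\Phi}_{q}(\Theta)$ be
the probabilities $\E P_{q}(W_{\Theta})$ for $M$ and for $-M$. They extend
holomorphically to the tube $\{\Theta+\ii Z:\Theta>0,\ Z\in\HH_{d}\}$. The
extensions are continuous and have no zeros on its closure, and
\[
\Phi_{q}(\ii Z)\,\widehat{\Phi}_{q}(-\ii Z)
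=\frac{q^{d}}{\det(qI-\psi_{\xi}(Z))},\qquad Z\in\HH_{d}.
\]
\end{theorem}

\begin{proof}
a) Let $q>0$. Choose compound Poisson laws $\mu_{n}$ with bounded jumps that
converge weakly to $\mu$. Their exponents converge locally uniformly to $\psi$.
By (\ref{BGCD}), their BGCD processes satisfy $M_{n}(1)\to M(1)$ in law. Couple
them as in Proposition \ref{coupling}, independently of $U$ and the $T_{j}$.
Then $\sup_{t\le T_{d}}\|M_{n}(t)-M(t)\|\to0$ in probability. With the
subscript $n$ referring to $M_{n}$, it follows that $J_{q,n}\to J_{q}$ in
probability and that, for $\varepsilon>0$,
\[
P_{q}(x)\le\liminf_{n}P_{q,n}(x+\varepsilon I)
\le\limsup_{n}P_{q,n}(x+\varepsilon I)\le P_{q}(x+2\varepsilon I).
\]
Choose $\varepsilon$ so that no $\lambda_{i}+\varepsilon$ is an atom of
$J_{q}$. Proposition \ref{CP} then gives
\[
P_{q}(x)\le\frac{\det[G_{j-1}(\lambda_{i}+\varepsilon)]}{\Delta(\lambda)}
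\le P_{q}(x+2\varepsilon I).
\]
Let $\varepsilon\downarrow0$ along such values. Remark \ref{mono} and the right
continuity of the $G_{j}$ give (\ref{det}). Next let $q\downarrow0$. The events
$\{J_{q}\le\lambda_{i}\}$ decrease to $\{J_{0}\le\lambda_{i}\}$, so the case
$q=0$ also follows from Remark \ref{mono}.

b) We have
$\int_{0}^{\infty}e^{-\theta y}G_{j-1}(y)\dd y
=(j-1)!\,\theta^{-j}\phi_{q}(\theta)$. If $\Theta$ has distinct eigenvalues,
insert (\ref{det}) in (\ref{weyl}) and apply Andr\'eief's identity to the
numerator and the denominator. This gives
\[
\E P_{q}(W_{\Theta})
=\frac{\det[(j-1)!\,\theta_{i}^{-j}\phi_{q}(\theta_{i})]}
{\det[(j-1)!\,\theta_{i}^{-j}]}=\prod_{i=1}^{d}\phi_{q}(\theta_{i}).
\]
Both sides of (\ref{product}) are continuous in $\Theta$, so it holds for all
$\Theta>0$. For the last assertion take $\Theta=\theta I$, realize $W_{\Theta}$
as $W_{I}/\theta$, and let $\theta\to\infty$.

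c) A matrix in the tube has its spectrum in the open right half-plane. The
product of the values of $\phi_{q}$ at its eigenvalues is holomorphic on the
tube, and is continuous and nonzero on the closure. By b) it extends
$\Phi_{q}$. The same applies to $\widehat{\Phi}_{q}$. Now apply (\ref{WH}) to
each eigenvalue of $Z$.
\end{proof}

Starting from the vertex of the cone gives a matrix form of the theorem of
Sparre Andersen.

\begin{corollary}
\label{SAcor}Let $S_{n}=\sum_{j\le n}r_{j}u_{j}u_{j}^{\ast}$, where the $r_{j}$
are i.i.d.\ real random variables and the $u_{j}$ are independent uniform unit
vectors in $\C^{d}$, independent of the $r_{j}$. Let $N_{k}$ be the first $n$
at which $S_{n}^{(k)}$ is not nonnegative definite. For $0<\sigma<1$,
\[
\sum_{0\le n_{1}\le\dots\le n_{d}}\sigma^{n_{d}}\,
\PP(N_{d}>n_{1},\dots,N_{1}>n_{d})
=\exp\Big(d\sum_{n\ge1}\frac{\sigma^{n}}{n}\PP(S_{n}^{(1)}\ge0)\Big).
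\]
If $d\ge2$ and $r_{1}$ is symmetric with no atom at $0$, both sides equal
$(1-\sigma)^{-d/2}$.
\end{corollary}

\begin{proof}
Run the walk with a Poisson clock of rate one, and choose $q$ with
$\sigma=1/(1+q)$. The numbers of steps in $[0,T_{1}]$, $(T_{1},T_{2}],\dots$
are independent, and each equals $n$ with probability $(1-\sigma)\sigma^{n}$.
So the left side is $(1-\sigma)^{-d}P_{q}(0)$. By Theorem \ref{main} b) this is
$(\sum_{n\ge0}\sigma^{n}\PP(N_{1}>n))^{d}$. The one-dimensional identity
\cite[Section XII.7]{Fe} gives the right side. In the last case $S_{n}^{(1)}$
has a continuous symmetric law.
\end{proof}

For example, if $d=2$ and $r_{1}$ is symmetric with no atom at $0$, then
$\E[\min(N_{2},n+1);\,N_{1}>n]=1$ for every $n$.

For the quadratic variation processes of \cite{DPR} the factor is elementary.
The following formulas extend the Pollaczek--Khinchine formula and the infinite
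horizon ballot theorem of Tak\'acs \cite{Ta}.

\begin{corollary}
\label{PK}Let $Y$ be a L\'evy process in $\C^{d}$ without Gaussian part, whose
law is preserved by unitary maps. Suppose that its quadratic variation matrix
$[Y]$ satisfies $\E[Y](1)=mI$, and let $c>m$. Put
$b(\theta)=-\log\E e^{-\theta[Y]_{11}(1)}$. If $\Theta>0$ has eigenvalues
$\theta_{i}$, then
\[
\PP\big([Y](t)\le W_{\Theta}+ctI\text{ for all }t\ge0\big)
=\prod_{i=1}^{d}\frac{(c-m)\theta_{i}}{c\theta_{i}-b(\theta_{i})}.
\]
Moreover $\PP([Y](t)\le ctI\text{ for all }t\ge0)=(1-m/c)^{d}$.
\end{corollary}

\begin{proof}
The process $[Y]$ is the sum of the matrices $yy^{\ast}$ over the jumps $y$ of
$Y$. Given its length, each jump has a uniform direction. So $ctI-[Y](t)$ is a
BGCD process. Its entry $\xi$ has no positive jumps and has mean $c-m>0$. The
classical formula \cite[Ch.~VII]{Be} gives
$\phi_{0}(\theta)=(c-m)\theta/(c\theta-b(\theta))$. This tends to $1-m/c$ as
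$\theta\to\infty$, because $[Y]_{11}$ has no drift. Apply Theorem \ref{main} b).
\end{proof}

\section{Survival probabilities and the harmonic function}

We now remove the killing and study
\[
p(x,t)=\PP\big(x+M(s)\ge0\text{ for all }s\le t\big),\qquad
Q(\Theta,t)=\E p(W_{\Theta},t).
\]
The next lemma passes from Wishart starting points to fixed ones. It is a
matrix version of standard estimates for Laplace transforms of monotone
functions; compare \cite[Section 2.2]{KMR}.

\begin{lemma}
\label{tauber}Let $h$ be a positive nondecreasing function on $(0,\infty)$ with
$h(K\lambda)\le Kh(\lambda)$ for $K\ge1$. Let $f\ge0$ be a nondecreasing Borel
function on $\{x>0\}$.

a) If $\E f(W_{x^{-1}})\le C\det h(x)$ for all $x>0$, then
$f(x)\le e^{d}C\det h(x)$.

b) If also $\E f(W_{x^{-1}})\ge c\det h(x)$ for all $x>0$, with $c>0$, then
$f(x)\ge c^{\prime}\det h(x)$, where $c^{\prime}>0$ depends only on $c$, $C$
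and $d$.
\end{lemma}

\begin{proof}
Part a) follows from $\PP(W_{x^{-1}}\ge x)=e^{-d}$, which is (\ref{memory}).
For b), put $V=\|W_{I}\|$ and let $0<\varepsilon<1$. We can realize
$W_{(\varepsilon x)^{-1}}$ as
$\varepsilon x^{1/2}W_{I}x^{1/2}\le\varepsilon Vx$. Splitting according to
whether $\varepsilon V\le1$, and using a), we get
\[
c\det h(\varepsilon x)\le f(x)
+e^{d}C\det h(\varepsilon x)\,\E[V^{d};\,V>1/\varepsilon].
\]
Choose $\varepsilon$ with $e^{d}C\,\E[V^{d};V>1/\varepsilon]\le c/2$. Then
$f(x)\ge\frac{c}{2}\det h(\varepsilon x)\ge\frac{c}{2}\varepsilon^{d}\det h(x)$.
\end{proof}

By (\ref{doubling}), the lemma applies to $h(\lambda)=\phi_{q}(1/\lambda)$ for
every $q>0$.

\begin{theorem}
\label{survival}Let $M$ be any BGCD process in dimension $d$. Let $t>0$, and
let $x>0$ have eigenvalues $\lambda_{1},\dots,\lambda_{d}$. Then
\[
p(x,t)\le d!\,e^{d+1}\det\phi_{1/t}(x^{-1}).
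\]
If $\PP(\xi(t)\ge0)\ge\delta>0$, then
\[
p(x,t)\asymp\det\phi_{1/t}(x^{-1})\asymp
\prod_{i=1}^{d}\PP\big(\lambda_{i}+\xi(s)\ge0\text{ for all }s\le t\big),
\]
with constants that depend only on $d$ and $\delta$.
\end{theorem}

\begin{proof}
Replacing $\mu$ by $\mu^{\ast t}$, we assume $t=1$. For $q=1$ we have
$P_{1}(x)\ge p(x,1)\PP(T_{d}\le1)$ and $\PP(T_{d}\le1)\ge1/(e\,d!)$. So
(\ref{product}) gives
\begin{equation}
Q(\Theta,1)\le e\,d!\,\det\phi_{1}(\Theta) \label{upper}
\end{equation}
for every BGCD process. Lemma \ref{tauber} a) gives the first assertion.

Assume now that $\PP(\xi(1)\ge0)\ge\delta$. Below, $c$ and $C$ are positive
constants depending only on $d$ and $\delta$. It suffices to prove that
\begin{equation}
Q(\Theta,1)\ge c\det\phi_{1}(\Theta),\qquad\Theta>0. \label{lower}
\end{equation}
Indeed, Lemma \ref{tauber} b) then gives the first comparison. The second
follows from the first, applied in dimension one to $\xi$.

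To prove (\ref{lower}) we change $M$, at a bounded cost, into a BGCD process
with positive mean, and use Theorem \ref{main} with $q=0$. Fix $K\ge4$ with
$9K/(K-2)^{2}<\delta/2$, and put $A=2d(K+1)/\delta$.

\emph{Step 1: truncation.} Replace each jump $r$ of the real L\'evy process of
$\mu$ by $\chi_{L}(r)$. At time one the result has mean and variance
\[
m(L)=\gamma+\int(\chi_{L}-\chi_{1})\,\dd\nu,\qquad
v(L)=a^{2}+\int\chi_{L}^{2}\,\dd\nu .
\]
The function $v(L)/L^{2}+|m(L)|/L$ is continuous on $(0,\infty)$ and tends to
$0$ at infinity. Suppose that it never equals $K$. Letting $L\downarrow0$ shows
that $a=0$, $\nu(\R)\le K$ and $\gamma=\int\chi_{1}\dd\nu$. Then $M$ is
compound Poisson of rate at most $dK$. So $Q(\Theta,1)\ge e^{-dK}$, and
(\ref{lower}) holds.

Otherwise we rescale space so that the value $K$ is taken at $L=1$. With
$m=m(1)$ and $v=v(1)$ we then have
\begin{equation}
v+|m|=K. \label{scale}
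\end{equation}
Let $M^{\circ}$ be the BGCD process obtained from $M$ by replacing each jump
$ruu^{\ast}$ by $\chi_{1}(r)uu^{\ast}$. Let $\xi^{\circ}$ be its upper left
entry and $\nu^{\circ}$ the image of $\nu$ under $\chi_{1}$. The altered jumps
occur at rate $d\,\nu(|r|>1)\le dK$.

Let $Q^{0}$ be the function $Q$ for $M^{\circ}$. Deleting from $M$ the jumps
with $r<-1$ gives a process that dominates $M^{\circ}$ and is independent of
the deleted jumps. With probability at least $e^{-dK}$ nothing is deleted
before time one. Hence
\begin{equation}
Q(\Theta,1)\ge e^{-dK}Q^{0}(\Theta,1). \label{cap}
\end{equation}

\emph{Step 2: tilting by the trace.} For $b\ge0$ put
\[
k(b)=\log\E e^{b\tr M^{\circ}(1)},\qquad
Z_{s}^{b}=e^{b\tr M^{\circ}(s)-sk(b)}.
\]
Let $\PP^{b}$ be the law of $M^{\circ}$ tilted by $Z_{s}^{b}$ on each interval
$[0,s]$. A superscript $b$ refers to $M^{\circ}$ under this law. Substituting
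$Z-\ii bI$ for $Z$ in (\ref{BGCD}) shows that it is again a BGCD process. The
underlying real law has Gaussian variance $a^{2}$, L\'evy measure
$e^{br}\nu^{\circ}(\dd r)$, variance at most $e^{b}K$, and mean
\[
m_{b}=m+a^{2}b+\int r(e^{br}-1)\,\nu^{\circ}(\dd r).
\]
Furthermore,
\begin{equation}
k(2b)-2k(b)=d\Big(a^{2}b^{2}+\int(e^{br}-1)^{2}\nu^{\circ}(\dd r)\Big)
\le dKb^{2}e^{2b}. \label{chi}
\end{equation}

We claim that $m_{A}\ge1$. Suppose that $m_{A}<1$. Since
$m_{A}\ge-K+A\,\nu((1,\infty))$, we get $d\,\nu((1,\infty))\le\delta/2$. Since
$r(e^{Ar}-1)\ge r^{2}/2$ on $[-1,1]$, we also get $m+v/2<1$. By (\ref{scale})
and $K\ge4$, this forces $m<-(K-2)/3$. Now $\xi(1)\le\xi^{\circ}(1)$ unless a
jump with $r>1$ occurs before time one. Chebyshev's inequality therefore gives
\[
\PP(\xi(1)\ge0)\le\frac{\delta}{2}+\frac{v}{m^{2}}
\le\frac{\delta}{2}+\frac{9K}{(K-2)^{2}}<\delta .
\]
This contradiction proves the claim. By Chebyshev's inequality again,
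\begin{equation}
\PP^{A}(\xi^{\circ}(s)<0)\le e^{A}K/s,\qquad s>0. \label{drift}
\end{equation}

\emph{Step 3: comparison of the scalar factors.} Put
\[
\ell(\theta)=\int_{0}^{1}\E\big[1-e^{\theta\xi(s)};\,\xi(s)<0\big]
\frac{\dd s}{s}.
\]
By (\ref{spitzer}), $|\log\phi_{1}(\theta)+\ell(\theta)|\le1$, and the same
bound holds for every real L\'evy process. Let $b\in\{A,2A\}$ and $s\le1$. By
(\ref{chi}), the total variation distance between the law of $\xi(s)$ and the
$\PP^{b}$-law of $\xi^{\circ}(s)$ is at most
\[
dKs+\E|Z_{s}^{b}-1|\le dKs+\big(e^{s(k(2b)-2k(b))}-1\big)^{1/2}\le C\sqrt{s}.
\]
Thus $|\ell^{b}(\theta)-\ell(\theta)|\le C$ for all $\theta>0$. By
(\ref{spitzer}) and (\ref{drift}),
$-\log\phi_{0}^{A}(\theta)\le\ell^{A}(\theta)+e^{A}K$. Together these bounds
give
\[
\phi_{0}^{A}(\theta)\ge c\,\phi_{1}(\theta),\qquad
\phi_{1}^{2A}(\theta)\le C\phi_{1}(\theta),\qquad\theta>0.
\]

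\emph{Step 4: conclusion.} Apply (\ref{product}) with $q=0$ under $\PP^{A}$,
and (\ref{upper}) under $\PP^{2A}$. We obtain
\[
Q^{A}(\Theta,1)\ge\det\phi_{0}^{A}(\Theta)\ge c\det\phi_{1}(\Theta),\qquad
Q^{2A}(\Theta,1)\le C\det\phi_{1}(\Theta).
\]
Since $(Z_{1}^{A})^{2}=e^{k(2A)-2k(A)}Z_{1}^{2A}$, the Cauchy--Schwarz
inequality on the survival event and (\ref{chi}) give
\[
Q^{A}(\Theta,1)^{2}\le C\,Q^{0}(\Theta,1)\,Q^{2A}(\Theta,1).
\]
So $Q^{0}(\Theta,1)\ge c\det\phi_{1}(\Theta)$, and (\ref{cap}) yields
(\ref{lower}).
\end{proof}

\begin{corollary}
\label{exponent}Suppose that $\mu$ is not a point mass and that
$\liminf_{t\to\infty}\PP(\xi(t)\ge0)>0$. For each $x>0$, as $t\to\infty$,
\[
p(x,t)\asymp\exp\Big(-d\int_{1}^{t}\PP(\xi(s)<0)\,\frac{\dd s}{s}\Big),
\]
with constants depending on $x$, $\mu$ and $d$. In particular:

a) $p(x,t)\asymp t^{-d/2}$ for every symmetric $\mu\neq\delta_{0}$;

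b) $p(x,t)\asymp t^{-d(1-\rho)}$ for every nondegenerate strictly stable $\mu$
with $\rho=\mu([0,\infty))>0$.
\end{corollary}

\begin{proof}
The Kolmogorov--Rogozin inequality \cite[Ch.~III]{Pe} gives
$\sup_{y}\PP(y\le\xi(s)\le y+1)=O(s^{-1/2})$. So, for fixed $\theta>0$, we have
$\E[e^{\theta\xi(s)};\xi(s)\le0]=O(s^{-1/2})$. By (\ref{spitzer}),
\[
-\log\phi_{1/t}(\theta)=\int_{1}^{t}\PP(\xi(s)<0)\frac{\dd s}{s}+O(1),
\]
and Theorem \ref{survival} applies. In case a), $\xi$ is symmetric and
$\PP(\xi(s)<0)=\frac12+O(s^{-1/2})$. In case b), if $\alpha$ is the index, then
(\ref{entry}) gives $\psi_{\xi}=d\,\E[D_{1}^{\alpha}]\,\psi$. Hence
$\PP(\xi(s)<0)=1-\rho$.
\end{proof}

Letting $q\downarrow0$ in (\ref{det}) after normalization produces a positive
harmonic function. Its Doob transform defines a process that stays in the cone
forever.

\begin{theorem}
\label{harmonic}Suppose that $\xi$ oscillates. For $x\ge0$ with distinct
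eigenvalues $\lambda_{i}$ put
\[
H(x)=\frac{1}{\Delta(\lambda)}
\det\Big[\int_{[0,\lambda_{i}]}(\lambda_{i}-y)^{j-1}R(\dd y)\Big]_{i,j=1}^{d}.
\]
For such $x$ and each $t>0$, the matrix $x+M(t)$ has distinct eigenvalues
almost surely, and
\[
\E\big[H(x+M(t));\ x+M(s)\ge0\text{ for all }s\le t\big]=H(x).
\]
If moreover $x>0$, then $H(x)\asymp1/\det\kappa(0,x^{-1})$, with constants
depending only on $d$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{diag} to the indicator of $\{\Delta=0\}$ and to $M(t)$
conditioned on $\|M(t)\|\le n$, and let $n\to\infty$. This proves the assertion
on eigenvalues. In the rest of the proof, $H$ is evaluated only at matrices
with distinct eigenvalues.

Put $H_{q}=P_{q}/\kappa(q,0)^{d}$. By (\ref{det}), $H_{q}\to H$ pointwise as
$q\downarrow0$. By (\ref{product}) and Lemma \ref{tauber}, for $x>0$,
\begin{equation}
\frac{c}{\det\kappa(q,x^{-1})}\le H_{q}(x)
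\le\frac{e^{d}}{\det\kappa(q,x^{-1})}, \label{Hq}
\end{equation}
where $c>0$ depends only on $d$. Letting $q\downarrow0$ gives the estimate for
$H$. Since $\kappa(q,\theta)\ge\kappa(0,\theta)>0$, we also get
$H_{q}(x)\le c^{-1}e^{d}H(x)$ for $x>0$. Replacing $x$ by $x+\varepsilon I$ and
letting $\varepsilon\downarrow0$ extends this bound to $x\ge0$.

The Markov property and invariance give
\[
H_{q}(x)=e^{-qt}\,\E\big[H_{q}(x+M(t));\ x+M(s)\ge0\text{ for }s\le t\big]
+\frac{\PP(\mathcal{E}_{q}(x),\,T_{1}\le t)}{\kappa(q,0)^{d}}.
\]
On $\mathcal{E}_{q}(x)$, the corner $X^{(d-1)}$ satisfies the conditions
(\ref{event}) in dimension $d-1$ for the times
$T_{2}-T_{1},\dots,T_{d}-T_{1}$. These times are independent of $T_{1}$. Bound
the initial value of the corner by $(\|x\|+1)I$ and use (\ref{Hq}) in dimension
$d-1$. This gives
\[
\PP(\mathcal{E}_{q}(x),\,T_{1}\le t)=O\big(q\,\kappa(q,0)^{d-1}\big),
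\]
a bound that is trivial for $d=1$. So the last term in the identity for $H_{q}$
is $O(q/\kappa(q,0))$, and it tends to zero. By Fatou's lemma, $H(x+M(t))$ is
integrable on the survival event. Dominated convergence now proves the theorem.
\end{proof}

\begin{remark}
If $\mu$ is strictly $\alpha$-stable with $0<\rho<1$, then $R(\dd y)$ is a
multiple of $y^{\alpha(1-\rho)-1}\dd y$. In this case $H(x)$ is a multiple of
$(\det x)^{\alpha(1-\rho)}$.
\end{remark}

\section{Free Wiener--Hopf factors}

We now fix $\mu$ and let $d$ vary, writing $M_{d}$, $\xi_{d}$ and $P_{q}^{[d]}$.
The free cumulant transform of $\Lambda(\mu)$ is
\[
\mathcal{C}(w)=\gamma w+a^{2}w^{2}
+\int_{\R}\Big(\frac{1}{1-rw}-1-w\chi_{1}(r)\Big)\nu(\dd r).
\]
Integration of (\ref{LK}) gives
\begin{equation}
\mathcal{C}(\ii z)=\int_{0}^{\infty}\psi(zy)e^{-y}\,\dd y,\qquad z\in\R.
\label{upsilon}
\end{equation}
This relation is due to Barndorff-Nielsen and Thorbj\o rnsen \cite{BT}. It
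shows that $\mathcal{C}(\ii z)$ is the exponent of a classical L\'evy process
$\eta$. Let $\phi_{q}^{\boxplus}$ and $\widehat{\phi}_{q}^{\boxplus}$ be the
Wiener--Hopf factors of $\eta$, so that for $q>0$
\[
\phi_{q}^{\boxplus}(w)\,\widehat{\phi}_{q}^{\boxplus}(-w)
=\frac{q}{q-\mathcal{C}(w)},\qquad w\in\ii\R.
\]
The first factor measures the cost of keeping the matrix model nonnegative
definite. The second does the same for $-M_{d}$.

\begin{theorem}
\label{free}Let $B_{d}\in\HH_{d}$ have their spectra in a fixed compact subset
of $(0,\infty)$, and suppose that their empirical spectral distributions
converge weakly to $\pi$. For every infinitely divisible $\mu$ and every $q>0$,
\[
\lim_{d\to\infty}\frac{1}{d}\log\E P_{qd}^{[d]}(W_{dB_{d}})
=\int\log\phi_{q}^{\boxplus}(\theta)\,\pi(\dd\theta).
\]
If $\mu$ has a finite positive mean, this also holds for $q=0$, that is,
\[
\lim_{d\to\infty}\frac{1}{d}\log
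\PP\big(W_{dB_{d}}+M_{d}(t)\ge0\text{ for all }t\ge0\big)
=\int\log\phi_{0}^{\boxplus}(\theta)\,\pi(\dd\theta).
\]
\end{theorem}

\begin{proof}
Put $\eta_{d}(t)=d\,\xi_{d}(t/d)$, and let $\phi_{q,d}$ be its Wiener--Hopf
factor. The factor of $\xi_{d}$ with rate $qd$ and argument $d\cdot\theta$ is
$\phi_{q,d}(\theta)$. By (\ref{product}), the expression under the limit equals
$d^{-1}\tr\log\phi_{q,d}(B_{d})$. It is therefore enough to prove that
$\inf_{t\le T}\eta_{d}(t)$ converges in law to the finite variable
$\inf_{t\le T}\eta(t)$, for $T$ exponential of rate $q$. The Laplace transforms
then converge, uniformly on compact sets, to a positive continuous limit.

By (\ref{entry}), $\eta_{d}$ has exponent $\E\psi(z\,dD_{1})$. By
(\ref{moments}), $dD_{1}$ converges to a standard exponential variable,
together with all moments. Since $\psi$ is continuous and
$|\psi(z)|\le C(1+z^{2})$, the exponents converge to (\ref{upsilon}).
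Proposition \ref{coupling} gives the convergence of the infima over bounded
intervals, and hence the case $q>0$.

Suppose that $\mu$ has mean $m\in(0,\infty)$. Then $\eta_{d}(1)$ and $\eta(1)$
have mean $m$. The process $\eta_{d}(t)/t$ is a reverse martingale. Apply
Doob's inequality, and separate the jumps that come from $|r|>L$. Since
$\E(dD_{1})=1$ and $\E(dD_{1})^{2}\le2$, we get
\begin{align*}
m\,\PP\Big(\inf_{t\ge s}\eta_{d}(t)<0\Big)
&\le\E\Big|\frac{\eta_{d}(s)}{s}-m\Big|\\
&\le\Big(\frac{2}{s}\Big(a^{2}+\int_{|r|\le L}r^{2}\nu(\dd r)\Big)\Big)^{1/2}
+2\int_{|r|>L}|r|\,\nu(\dd r).
\end{align*}
The same bound holds for $\eta$. It does not depend on $d$, and it becomes
arbitrarily small when first $L$ and then $s$ is taken large. So the infima
over $[0,\infty)$ are finite and converge in law.
\end{proof}

For example, let $\mu$ be the law of $c-N$, where $c>1$ and $N$ is Poisson with
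mean one. Then $ctI-M_{d}(t)$ is the compound Poisson model of the
Marchenko--Pastur law. For $B_{d}=\theta I$ and $q=0$, the limit in Theorem
\ref{free} is $\log[(c-1)(1+\theta)/(c-1+c\theta)]$.

\section{Final remarks}

\begin{enumerate}
\item Invariance alone does not imply these results. If $\zeta$ is a nonzero
symmetric real L\'evy process, then $\zeta(t)I$ is an invariant symmetric
L\'evy process whose jumps have rank $d$. Its survival probability is of order
$t^{-1/2}$ in every dimension.

\item Theorem \ref{main} is exact for the infinite horizon and for killing that
removes one dimension at a time. For the exit time of the full matrix we have
determined the tail only up to constants, under the hypothesis of Theorem
\ref{survival}. We do not know a formula for its law.

\item The proof of Theorem \ref{main} uses complex matrices through
(\ref{HCIZ}), (\ref{corner}) and the uniform law of $D$ on the simplex. It does
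not apply to the real symmetric models mentioned in \cite{DPR}, and we do not
know whether Corollary \ref{exponent} a) holds for them.

\item Theorem \ref{free} concerns Wishart starting points. For deterministic
ones, finding the exponential rate amounts to the asymptotic analysis of the
determinant (\ref{det}) as $d\to\infty$, which we leave open.
\end{enumerate}

\end{document}
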